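# A short convergence proof for quantum Boltzmann machine learning of ground-state energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum Boltzmann machines bound a ground-state energy from above by minimizing the energy over parameterized thermal states. Patel, Koch, Patel, and Wilde proved that a hybrid algorithm for this task reaches an $\varepsilon$-stationary point using polynomially many thermal-state samples. Here we give a short, self-contained proof of their theorem, for the same algorithm and with the same constants. Once the observables are centered, the partition function drops out to second order, and the gradient and Hessian are each a single integrated correlation function. Poisson's formula for a strip then identifies the first with the mean output of the quantum circuits and bounds the second. The proof needs no Fourier transform, concentration inequality, or external convergence theorem. It also removes a logarithm from the sample complexity.

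## I. Introduction

The lowest eigenvalue of a Hamiltonian is basic to the description of a molecule or material, and estimating it is hard in the worst case, even with a quantum computer [1]. Variational methods settle for an upper bound, found by minimizing the energy over a family of trial states. The variational quantum eigensolver [2] obtains these states from parameterized circuits. Quantum Boltzmann machines (QBMs) [3, 4] use the thermal states of a parameterized Hamiltonian.

Training a QBM requires derivatives of thermal states. Hastings' quantum belief propagation [5] expresses them through real-time evolution, with a weight studied further in [6, 7]. For generative modeling, where the objective is convex, Coopmans and Benedetti proved that training is sample efficient [8]. Patel, Koch, Patel, and Wilde [9] then treated the energy, which is not convex. They designed a gradient estimator and showed that the resulting algorithm, called QBM-GSE, finds an approximate stationary point.

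The proof in [9] derives the belief propagation channel by Fourier analysis and differentiates it to obtain a six-term Hessian. It then converts Hoeffding tail bounds into variance bounds and applies a theorem of Khaled and Richtárik [10] on stochastic gradient descent (SGD). Later work refers back to [9] for the derivative formula [11], and we know of no other proof of the convergence theorem.

We give a more direct proof, assembled from classical tools. Expansions in imaginary-time correlation functions are standard in statistical mechanics [12], as is the centering of observables. The Poisson kernel of a strip [13, 14] is familiar from trace inequalities and recovery maps [15, 16]. It has recently appeared in connection with derivatives of matrix powers [11] and with thermal states [17]. Our last step is the telescoping argument of Ghadimi and Lan [18], in the form used for inexact gradients [19]. The algorithm and the theorem are due to [9], and our contribution is the shorter argument.

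## II. Summary of main results

Fix Hermitian operators $H_1,\dots,H_K$ and $G_1,\dots,G_J$ on a finite-dimensional Hilbert space, with $\|H_k\|\le1$ and $\gamma:=\max_j\|G_j\|>0$. Here $\|\cdot\|$ is the operator norm for operators and the Euclidean norm for vectors. For coefficients $\alpha_k>0$ and parameters $\theta\in\mathbb R^J$, set

$$
H:=\sum_k\alpha_kH_k,\quad G(\theta):=\sum_j\theta_jG_j,\quad \rho(\theta):=\frac{e^{-G(\theta)}}{\operatorname{Tr}[e^{-G(\theta)}]},\quad f(\theta):=\operatorname{Tr}[H\rho(\theta)].
$$

Thus $\|H\|\le\|\alpha\|_1:=\sum_k\alpha_k$. When $\theta$ is fixed, we write $\rho:=\rho(\theta)$ and $\langle A\rangle:=\operatorname{Tr}[A\rho]$. Given a starting point $\theta_0$ and an accuracy $\varepsilon>0$, define

$$
\ell:=8J\|\alpha\|_1\gamma^2,\qquad \Delta:=f(\theta_0)-\inf_\theta f(\theta),\qquad \kappa:=\frac{J\|\alpha\|_1^2}{\varepsilon^2}.
$$

The main theorem of [9] states that QBM-GSE, run with learning rate $1/\ell$ for $M\ge12\ell\Delta/\varepsilon^2$ steps, achieves

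$$
\min_{m\in\{1,\dots,M\}}\mathbb E\,\|\nabla f(\theta_m)\|\le\varepsilon, \tag{1}
$$

with thermal-state sample complexity

$$
2J\left\lceil\frac{12\ell\Delta}{\varepsilon^2}\right\rceil N_0,\qquad N_0:=\lceil8\kappa\ln(16\kappa)\rceil. \tag{2}
$$

We prove these claims in Theorem 5 and Corollary 6.

The proof rests on two textbook formulas, both derived in Appendix A. The first is the Duhamel expansion. As $s\to0$,

$$
e^{\ln\rho-sV}=\rho-s\int_0^1du\,\rho^uV\rho^{1-u}+s^2\int_Tda\,db\,\rho^aV\rho^bV\rho^{1-a-b}+O(s^3), \tag{3}
$$

where $T:=\{(a,b):a,b>0,\ a+b<1\}$ is a triangle of area $1/2$.

The second is Poisson's formula. If $F$ is entire and bounded on the strip $0\le\operatorname{Re}z\le1$, then for $0<u<1$,

$$
F(u)=\int_{\mathbb R}dt\,\big[P_u(t)F(it)+P_{1-u}(t)F(1+it)\big],\qquad P_u(t):=\frac{\sin\pi u}{2(\cosh\pi t-\cos\pi u)}. \tag{4}
$$

The weights are positive, and taking $F=1$ shows that their total mass is one. So $F(u)$ is an average of the values of $F$ on the two edges of the strip.

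Formula (3) produces real powers of $\rho$, and (4) trades them for the unitaries $\rho^{it}$, which preserve norms and can be implemented in a circuit. All functions to which we apply (4) are bounded on the strip, because $\|\rho^z\|\le1$ for $\operatorname{Re}z\ge0$.

## III. Gradient and Hessian from one expansion

Define

$$
F_j(z):=\operatorname{Tr}[H\rho^zG_j\rho^{1-z}],\qquad p(t):=\frac2\pi\ln\left|\coth\frac{\pi t}2\right|.
$$

The function $p$ is the density from which the algorithm of [9] draws its evolution times. It arises here by integrating the Poisson kernel. For $t\ne0$,

$$
\int_0^1du\,P_u(t)=\frac1{2\pi}\ln\frac{\cosh\pi t+1}{\cosh\pi t-1}=\frac{p(t)}2.
$$

Integrating (4) over $u$ and using Fubini's theorem therefore gives

$$
\int_0^1du\,F(u)=\int_{\mathbb R}dt\,p(t)\,\frac{F(it)+F(1+it)}2. \tag{5}
$$

The case $F=1$ confirms that $p$ is a probability density.

**Proposition 1 (Derivatives).** *Fix $\theta,v\in\mathbb R^J$, and put $\hat H:=H-\langle H\rangle$ and $V:=G(v)-\langle G(v)\rangle$. Then*

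$$
\partial_jf(\theta)=\langle H\rangle\langle G_j\rangle-\int_{\mathbb R}dt\,p(t)\operatorname{Re}F_j(it), \tag{6}
$$

$$
v^{\mathsf T}\nabla^2f(\theta)\,v=2\int_Tda\,db\,\operatorname{Tr}[\hat H\rho^aV\rho^bV\rho^{1-a-b}]. \tag{7}
$$

*Proof.* The operator $R(s):=e^{\ln\rho-sV}$ is a positive multiple of $\rho(\theta+sv)$. Since $\langle V\rangle=\langle\hat H\rangle=0$, expansion (3) gives $\operatorname{Tr}[R(s)]=1+O(s^2)$ and $\operatorname{Tr}[\hat HR(s)]=O(s)$. Hence

$$
f(\theta+sv)-f(\theta)=\frac{\operatorname{Tr}[\hat HR(s)]}{\operatorname{Tr}[R(s)]}=\operatorname{Tr}[\hat HR(s)]+O(s^3).
$$

As $f$ is infinitely differentiable, we can insert (3) and compare Taylor coefficients. The coefficient of $s^2$ gives (7). With $v$ the $j$th basis vector, the coefficient of $s$ gives

$$
\partial_jf(\theta)=\langle H\rangle\langle G_j\rangle-\int_0^1du\,F_j(u).
$$

Taking the adjoint inside the trace shows that $\overline{F_j(it)}=F_j(1+it)$, so (5) yields (6). ∎

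## IV. Smoothness of the energy function

The following bound is a case of Hölder's inequality for Schatten norms [20]. We include the usual interpolation proof, which needs only (4).

**Lemma 2 (Correlation Bound).** *For operators $A_1,\dots,A_r$ and positive numbers $u_1,\dots,u_r$ with sum one,*

$$
\big|\operatorname{Tr}[A_1\rho^{u_1}\cdots A_r\rho^{u_r}]\big|\le\|A_1\|\cdots\|A_r\|.
$$

*Proof.* The case $r=1$ holds because $\rho$ is a state. For $r\ge2$, set $w:=u_1+u_2$, and let $F(z)$ be the trace with $\rho^{u_1}A_2\rho^{u_2}$ replaced by $\rho^{wz}A_2\rho^{w(1-z)}$. This block equals $A'\rho^w$ at $z=it$ and $\rho^wA'$ at $z=1+it$, where $A':=\rho^{iwt}A_2\rho^{-iwt}$ has norm $\|A_2\|$. In either case $A'$ merges with a cyclically adjacent $A_i$, so induction gives $|F|\le\prod_i\|A_i\|$ on both edges. By (4), the same bound holds at $z=u_1/w$. ∎

**Proposition 3 (Smoothness).** *For all $\theta,v\in\mathbb R^J$, we have $|v^{\mathsf T}\nabla^2f(\theta)\,v|\le\ell\|v\|^2$.*

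*Proof.* Centering at most doubles a norm, and $\|G(v)\|\le\gamma\sum_j|v_j|\le\gamma\sqrt J\|v\|$. By (7) and Lemma 2,

$$
|v^{\mathsf T}\nabla^2f(\theta)\,v|\le\|\hat H\|\,\|V\|^2\le2\|\alpha\|_1\big(2\gamma\sqrt J\|v\|\big)^2=\ell\|v\|^2.\qquad∎
$$

## V. Analysis of the gradient estimator

We now recall the estimator of [9]. As in that paper, the circuits are specified for $H_k$ and $G_j$ that are unitary as well as Hermitian, such as Pauli strings. Appendix B removes this assumption.

For given $\theta$ and $j$, one *round* consists of two independent experiments.

1. Draw $k$ with probability $\alpha_k/\|\alpha\|_1$ and, independently, $t$ with density $p$. Prepare a control qubit in $|+\rangle$ and the system in $\rho$. Apply controlled-$G_j$, then $e^{-iG(\theta)t}$ on the system, then controlled-$H_k$. Measure $\sigma_X$ on the control, and let $Y_1$ be $-\|\alpha\|_1$ times the outcome.
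2. Draw a fresh $k$ in the same way. Measure $H_k$ on one copy of $\rho$ and $G_j$ on another. Let $Y_2$ be $\|\alpha\|_1$ times the product of the outcomes.

The $j$th component of the estimate $\bar g(\theta)$ is the average of $Y_1+Y_2$ over $N$ independent rounds.

**Proposition 4 (Mean and Variance).** *For every $\theta$, the estimate $\bar g(\theta)$ has mean $\nabla f(\theta)$, and*

$$
\mathbb E\,\|\bar g(\theta)-\nabla f(\theta)\|^2\le\frac{2J\|\alpha\|_1^2}N,\qquad \|\nabla f(\theta)\|^2\le4J\|\alpha\|_1^2. \tag{8}
$$

*Proof.* Up to a common phase, the two branches of the first circuit apply $U_0=\rho^{it}$ and $U_1=H_k\rho^{it}G_j$ to the system. Given $k$ and $t$, the outcome therefore has mean

$$
\operatorname{Re}\operatorname{Tr}[U_1\rho\,U_0^\dagger]=\operatorname{Re}\operatorname{Tr}[H_k\rho^{it}G_j\rho^{1-it}].
$$

Averaging over $k$ and $t$ gives $\mathbb E[Y_1]=-\int dt\,p(t)\operatorname{Re}F_j(it)$. Also $\mathbb E[Y_2]=\langle H\rangle\langle G_j\rangle$, so $\mathbb E[Y_1+Y_2]=\partial_jf(\theta)$ by (6).

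The variables $Y_1$ and $Y_2$ are independent and bounded in modulus by $\|\alpha\|_1$. Thus $\operatorname{Var}[\bar g_j(\theta)]\le2\|\alpha\|_1^2/N$ and $|\partial_jf(\theta)|^2\le4\|\alpha\|_1^2$. Summing over $j$ gives (8). ∎

## VI. The QBM-GSE algorithm and its convergence

**Algorithm (QBM-GSE [9]).** *Given $\theta_0$ and positive integers $M$ and $N$, compute*

$$
\theta_{m+1}:=\theta_m-\frac1\ell\,\bar g(\theta_m),\qquad m=0,\dots,M-1,
$$

*with fresh samples at each step. Report an estimate of the energy $f(\theta_M)$.*

As in [9], the final energy measurement is not part of the sample count. If $\theta_0$ is chosen at random, the statements below hold conditionally on it.

**Theorem 5 (Convergence).** *For all positive integers $M$ and $N$,*

$$
\frac1M\sum_{m=1}^M\mathbb E\,\|\nabla f(\theta_m)\|^2\le\frac{2\ell\Delta}M+\frac{2J\|\alpha\|_1^2}N. \tag{9}
$$

*If $M\ge12\ell\Delta/\varepsilon^2$, then (1) holds whenever $N\ge N_0$, and also whenever $N\ge3\kappa$.*

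*Proof.* For any $\theta,g\in\mathbb R^J$, Taylor's theorem and Proposition 3 give

$$
f(\theta-g/\ell)\le f(\theta)-\frac{g\cdot\nabla f(\theta)}\ell+\frac{\|g\|^2}{2\ell}.
$$

After completing the square, this reads

$$
\|\nabla f(\theta)\|^2\le2\ell\big[f(\theta)-f(\theta-g/\ell)\big]+\|g-\nabla f(\theta)\|^2.
$$

Apply this at $\theta_m$ with $g=\bar g(\theta_m)$ for $m<M$, and at $\theta_M$ with $g=\nabla f(\theta_M)$. The differences of $f$ telescope to at most $\Delta$, so

$$
\sum_{m=0}^M\|\nabla f(\theta_m)\|^2\le2\ell\Delta+\sum_{m=0}^{M-1}\|\bar g(\theta_m)-\nabla f(\theta_m)\|^2. \tag{10}
$$

Drop the term $m=0$ on the left and take expectations, using (8) conditionally on each $\theta_m$. This proves (9).

If $\kappa\le1/4$, the second bound in (8) gives $\|\nabla f\|\le\varepsilon$ everywhere, so (1) holds. If $\kappa>1/4$, then $N_0\ge8\kappa\ln4>3\kappa$, so either hypothesis on $N$ gives $N\ge3\kappa$. The right side of (9) is then at most $\varepsilon^2/6+2\varepsilon^2/3<\varepsilon^2$. Hence some $m\in\{1,\dots,M\}$ has $\mathbb E\|\nabla f(\theta_m)\|^2\le\varepsilon^2$, and Jensen's inequality gives (1). ∎

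**Corollary 6 (Sample Complexity).** *If $\kappa\le1/4$ or $\Delta=0$, then $\|\nabla f(\theta_0)\|\le\varepsilon$ and no samples are needed. Otherwise QBM-GSE achieves (1) with*

$$
3J\left\lceil\frac{12\ell\Delta}{\varepsilon^2}\right\rceil\left\lceil\frac{3J\|\alpha\|_1^2}{\varepsilon^2}\right\rceil \tag{11}
$$

*thermal-state samples, which is fewer than (2).*

*Proof.* The case $\kappa\le1/4$ was treated above, and $\Delta=0$ means that $\theta_0$ is a minimizer. Otherwise take $M=\lceil12\ell\Delta/\varepsilon^2\rceil$ and $N=\lceil3\kappa\rceil$. There are $JMN$ rounds, each using three samples, and

$$
3N<9\kappa+3<21\kappa<16\kappa\ln4\le2N_0.\qquad∎
$$

Since $\Delta\le2\|\alpha\|_1$, and $\gamma=1$ for unitary $G_j$, the count (11) is polynomial in $\varepsilon^{-1}$, $J$, and $\|\alpha\|_1$.

## VII. Discussion

The following table shows what replaces each part of the original proof.

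| Step | Proof in [9] | Present proof |
|---|---|---|
| Gradient | Eigenbasis calculation and a separate derivative of the partition function | Linear term of (3) |
| Density $p$ | Fourier transform, obtained from a known transform of $1/\sinh$ | One elementary integral of $P_u$ |
| Hessian | Six terms, including the derivative of a channel | Quadratic term of (3) |
| Constant $\ell$ | Termwise bounds, a moment of $p$, and two lemmas on Lipschitz constants | One use of Lemma 2 |
| Sampling error | Two Hoeffding bounds converted to variances, with four auxiliary parameters | Variance of a sample mean |
| Convergence | Corollary 1 of [10] | The telescoping sum (10) |

Most of the saving comes from taking both derivatives before passing to real time. The belief propagation channel depends on $\theta$, so introducing it first forces one to differentiate it. In the present order, the constant $8$ in $\ell$ is a factor of two for each of the three centered operators in (7). The longer Hessian formula of [9] remains useful for estimating the Hessian on a quantum computer, which the convergence theorem does not require.

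Two details matter when comparing sample counts. First, the pseudocode of [9] prescribes $\lceil16\kappa\ln(16\kappa)\rceil$ rounds, while its stated count uses $N_0$. Theorem 5 covers both choices. Second, (2) charges two samples per round, whereas the circuits use three. Corollary 6 stays below (2) with all three counted.

## VIII. Conclusion and outlook

We have derived the convergence and sample complexity of QBM-GSE from a centered Duhamel expansion, Poisson's formula, and a telescoping sum. Inequality (10) holds for every sequence of gradient estimates, whether or not they are unbiased. It therefore also applies when thermal states and time evolutions are only approximate, provided that the mean-square gradient error is controlled. As in [9], the guarantee concerns stationarity. Determining when the resulting energy is close to the ground-state energy is a separate question.

## Appendix A: Standard results

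### 1. Duhamel expansion

For matrices $A$ and $B$, integrating the derivative of $a\mapsto e^{aA}e^{(\tau-a)(A+B)}$ over $[0,\tau]$ gives

$$
e^{\tau(A+B)}=e^{\tau A}+\int_0^\tau da\,e^{aA}Be^{(\tau-a)(A+B)}.
$$

Take $A=\ln\rho$, $B=-sV$, and $\tau=1$, and substitute the identity into its own last factor twice. The terms with at most two factors of $B$ are those displayed in (3). The remaining term has three factors of $B$, so it is $O(s^3)$ for fixed $\rho$ and $V$.

### 2. Poisson's formula

The map $z\mapsto e^{i\pi z}$ sends the closed strip bijectively onto the closed upper half-plane minus the origin. Define $\varphi(e^{i\pi z}):=F(z)$ and $w:=e^{i\pi u}$. By Cauchy's formula, $\varphi(w)$ is the integral of

$$
\frac{\varphi(\xi)}{2\pi i}\left(\frac1{\xi-w}-\frac1{\xi-\bar w}\right)
$$

around the boundary of $\{\operatorname{Im}\xi\ge0,\ 1/L\le|\xi|\le L\}$, for any $L>1$. Both arcs contribute zero as $L\to\infty$, because $\varphi$ is bounded and the bracket is $O(1)$ near zero and $O(|\xi|^{-2})$ at infinity. Hence

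$$
F(u)=\frac1\pi\int_{\mathbb R}d\xi\,\frac{\sin\pi u}{1-2\xi\cos\pi u+\xi^2}\,\varphi(\xi).
$$

Substituting $\xi=e^{-\pi t}$ on the positive axis and $\xi=-e^{-\pi t}$ on the negative axis gives the two terms of (4).

## Appendix B: Terms that are not unitary

Sections III and IV hold for general Hermitian terms, so only the circuits need attention. Ref. [9] suggests block encodings for this case. Randomization also suffices.

If $A$ is Hermitian with $\|A\|\le1$, and $\lambda$ is uniform on $[-1,1]$, then

$$
A=\mathbb E[\operatorname{sgn}(A-\lambda I)],
$$

as one checks on each eigenvalue. With $\operatorname{sgn}0:=1$, the operator $\operatorname{sgn}(A-\lambda I)$ is a Hermitian unitary acting on the same qubits as $A$.

In the controlled gates and measurements of Section V, replace $H_k$ and $G_j/\gamma$ by independent random unitaries of this form, and multiply $Y_1$ and $Y_2$ by $\gamma$. Leave $\rho(\theta)$ and $e^{-iG(\theta)t}$ unchanged. The mean of each experiment is bilinear in the two replaced operators, so $Y_1+Y_2$ still has mean $\partial_jf(\theta)$. The outputs remain independent and are bounded by $\gamma\|\alpha\|_1$. Proposition 4, Theorem 5, and Corollary 6 therefore hold with the same proofs and the same $\ell$, with $\|\alpha\|_1^2$ replaced by $\gamma^2\|\alpha\|_1^2$ in $\kappa$, (8), (9), and (11).
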